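# A Sharp Width Threshold for Learning Winning Sets of Safety Games over Infinite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the termination guarantee of Neider and Topcu's learner for safety games can be extended. The learner halts exactly if the game has a regular winning set. We measure an arbitrary winning set by its *width*, the number of its distinct nonempty residuals by words of length $\ell$. If the arena is automatic and the system has finitely many moves at each vertex, then a winning set of width $o(\log\log\ell)$, even a noncomputable one, forces a regular winning set to exist. We construct a game showing that $o$ cannot be replaced by $O$. If the system has at most $d$ moves at each vertex, the exact threshold is $(\log\ell)^{1/(d+1)}$. The gap disappears if infinite branching or nonautomatic arenas are admitted. For length-preserving automatic games won by the system, the smallest automata solving the finite instances either have $O(\ell)$ states, in which case the infinite game has a regular winning set, or need $\Omega(\ell\log\log\log\ell)$ states for infinitely many $\ell$. This bound is attained as well.

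## I. Introduction

We prove lower bounds on the winning sets of safety games that automata learning cannot solve, and we construct games that meet these bounds. Our starting point is the method of Neider and Topcu [1]. It encodes vertices as words and edges by a transducer, and it learns a deterministic finite automaton (DFA) for a *winning set*, from which a controller is derived. Their termination proof needs more than a win for the system: some winning set has to be regular.

This hypothesis asks for finitely many residuals $u^{-1}W$ in total. A much weaker request is that the words $u$ of each length $\ell$ produce few residuals. We call their number the *width* of $W$ at level $\ell$. Small width does not make a language regular, since every unary language has width at most one. Nevertheless, a narrow winning set can force some *other* winning set to be regular. How fast may the width grow before this guarantee is lost?

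The answer depends on the type of arena and on the number of choices that the system has.

| Arena | Moves of the system per vertex | The learner halts if some winning set has width | It can diverge although some winning set has width |
|---|---|---|---|
| automatic | at most $d$ | $o\big((\log\ell)^{1/(d+1)}\big)$ | $O\big((\log\ell)^{1/(d+1)}\big)$ |
| automatic | finitely many | $o(\log\log\ell)$ | $O(\log\log\ell)$ |
| automatic | unrestricted | $O(1)$ | growing arbitrarily slowly |
| rational | one | no positive bound suffices | $1$ |

The first two rows are Theorems 1 and 3, the third is Theorem 4, and the last is Example 1. The experiments in [1] are restricted to automatic, finitely branching arenas for reasons of implementation. The table shows that these two restrictions together produce a gap and that neither does so alone. For $d=1$, winning sets are the inductive invariants of regular model checking [2], and the threshold is $\sqrt{\log\ell}$.

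The method of [1] also targets very large finite games. A length-preserving game is a family of such games, one for each word length $\ell$, and the learner can be run on each of them. We show that its outputs have size $O(\ell)$ if and only if it halts on the whole family. Otherwise, provided that the system wins, they have size $\Omega(\ell\log\log\log\ell)$ infinitely often, and $\Omega(\ell(\log\log\ell)^{1/(d+1)})$ infinitely often if the system has at most $d$ moves (Theorem 2). Both bounds are optimal (Theorem 3).

The lower bounds follow by summarizing each level of a winning set and repeating the part between two equal summaries. Most of the work lies in the examples. There, one fixed game has to make a winning set of width $O(w)$ certify a counter with $w^{d+1}$ or $2^w$ bits.

### Related Work

Other methods for such games and for regular model checking also search for regular sets [3], [4]. For instance, Markgraf et al. [3] guarantee termination on length-preserving games whose largest winning set is regular.

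Languages of bounded width are those accepted by automata with advice [5]. The closest earlier result is the substitution property of Fijalkow and Paperman [6, Theorems 3 and 5]: if a monadic second-order formula with arbitrary monadic predicates defines a regular language, then regular predicates suffice. The constant-width cases of our positive results are in essence instances of this principle, and we do not claim that idea. Our contribution is to locate the exact unbounded growth rate at which it fails for games. We know of no earlier bound of this kind.

Gap theorems are classical for Turing machines [7]–[9] and were recently found for local certification on paths [10]. Our pumping arguments are of the crossing-sequence type introduced by Hennie [7]. Certifying a property of a length by a small modulus is a standard device in this area [9], [10], and long counters with addressed bits go back to Stockmeyer [11].

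## II. Rational Safety Games and Width

This section fixes notation for games and automata and then defines width.

*a) Safety Games:* A *rational safety game* $\mathfrak G=(V_0,V_1,E,I,F)$ over an alphabet $\Sigma$ consists of disjoint regular sets $V_0,V_1\subseteq\Sigma^*$ with union $V$, a rational relation $E\subseteq V\times V$, and regular sets $I\subseteq F\subseteq V$ of initial and safe vertices. Player 0 (the system) owns $V_0$, and Player 1 owns $V_1$. We write $E(u)$ for the set of successors of a vertex $u$ and assume that it is nonempty.

**Definition 1.** A *winning set* is a set $W$ with $I\subseteq W\subseteq F$ such that $E(u)\cap W\ne\emptyset$ for all $u\in W\cap V_0$ (existential closedness) and $E(u)\subseteq W$ for all $u\in W\cap V_1$ (universal closedness).

Any union of one or more winning sets is winning. By "the learner" we mean the SAT learner of [1]. We use only the following fact about it [1, Theorem 2 and its proof]: *with any teacher, it halts if and only if a regular winning set exists, and it then returns a smallest DFA that accepts a winning set.*

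*b) Automatic Relations:* Let $\Sigma_\Box=\Sigma\cup\{\Box\}$. A *padding* of a tuple $(u_1,\dots,u_k)$ appends at least one $\Box$ to each component so that all components have the same length. We read it as a word over $\Sigma_\Box^k$. A relation is *automatic* if the paddings of its tuples form a regular language. Relations that are first-order definable from automatic relations are automatic [12].

A game is *automatic* if $E$ is. An automatic game is *length-preserving* if $|u|=|v|$ for all $(u,v)\in E$. Its *instance* $\mathfrak G_\ell$ is then its restriction to $\Sigma^\ell$, and $W$ is winning in $\mathfrak G$ if and only if $W\cap\Sigma^\ell$ is winning in $\mathfrak G_\ell$ for all $\ell$.

A game has *degree* $d\in\{1,2,\dots\}$ if every vertex of Player 0 has at most $d$ successors. It has degree $\mathrm{fin}$ if every such vertex has finitely many. Player 1 is not restricted. We put
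$$\kappa_d(w)=w^{d+1},\qquad \kappa_{\mathrm{fin}}(w)=2^w,$$
and denote the inverse functions by
$$\lambda_d(x)=x^{1/(d+1)},\qquad \lambda_{\mathrm{fin}}(x)=\log x.$$
Logarithms are binary. Unless we call $d$ an integer, it may also be $\mathrm{fin}$.

*c) Width:* The *residual* of $W\subseteq\Sigma^*$ by $u$ is $u^{-1}W=\{v\mid uv\in W\}$.

**Definition 2.** The *width* $\mathrm{wd}_W(i)$ of $W$ at *level* $i$ is the number of distinct nonempty residuals $u^{-1}W$ with $|u|=i$.

If $W\subseteq\Sigma^\ell$, then nonempty residuals at different levels are distinct. The minimal DFA for $W$ therefore has $1+\sum_{i\le\ell}\mathrm{wd}_W(i)$ states.

The following example explains why we concentrate on automatic games.

**Example 1.** A robot on a half-line has configurations $pa^n$ (Player 1) and $qa^n$ (Player 0), where $n\ge1$. It starts in $pa$. From $pa^n$ it moves to $pa^{2n}$ or $qa^n$. From $qa^{2n}$ it moves to $qa^n$, and $qa^n$ loops if $n$ is odd. The unsafe vertices are the $qa^n$ with $n\ge3$ odd.

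This game is rational and has degree 1. The set $\{p,q\}\cdot\{a^{2^k}\mid k\ge0\}$ is winning and has width 1 at every level. However, every winning set contains $qa^n$ exactly if $n$ is a power of two, so none is regular.

## III. The Lower Bounds

Throughout this section, $\mathfrak G$ is an automatic game of degree $d$. We first attach a finite summary to each level of a language and then derive both lower bounds from it.

### A. Layered Automata and Types

A *layered automaton* $\mathcal A$ consists of sets $Q_i=\{\top,\bot,1,\dots,n_i\}$ with $n_i\ge0$, an initial state in $Q_0$, and maps $\delta_i\colon Q_i\times\Sigma_\Box\to Q_{i+1}$ for $i\ge0$. Every letter fixes $\top$ and $\bot$, and $\delta_i(q,\Box)\in\{\top,\bot\}$ for all $q$. We write $\mathcal A(x)$ for the state reached on $x$, and likewise for DFAs. The language of $\mathcal A$ is $L(\mathcal A)=\{u\in\Sigma^*\mid\mathcal A(u\Box)=\top\}$. If the sequence of maps is ultimately periodic, then $L(\mathcal A)$ is regular.

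Every $W$ has a *canonical* layered automaton with $n_i=\mathrm{wd}_W(i)$. Its numbered states are the nonempty residuals, and $\bot$ stands for the empty residual. The letter $\Box$ takes a residual to $\top$ if it contains $\varepsilon$, and to $\bot$ otherwise.

We now define *profiles* of words with respect to $\mathcal A$. Those that witness a violation of Definition 1 are called *bad*.

*Integer degree.* Let $R$ consist of the tuples $(u,v_1,\dots,v_d)$ such that

- $u\in V_0$ and $E(u)=\{v_1,\dots,v_d\}$, or
- $u\in V_1$ and $v_1=\dots=v_d\in E(u)$.

This relation is first-order definable and hence automatic. A set $W$ satisfies both closedness conditions if and only if no tuple of $R$ has $u\in W$ and $v_1,\dots,v_d\notin W$.

Fix a DFA $\mathcal B$ over $\Sigma_\Box^{d+1}$ whose state reveals whether $\Box$ has occurred and whether the input is a padding of a tuple $(u,v_1,\dots,v_d)$. For paddings, the state also reveals whether the tuple is in $R$, whether $u\in I$, and whether $u\in F$. The profile of a word $x=(x_0,\dots,x_d)$ over $\Sigma_\Box^{d+1}$ is
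$$\big(\mathcal B(x),\mathcal A(x_0),\dots,\mathcal A(x_d)\big).$$
It is bad if $x$ is a padding and one of the following holds:

- $u\in I$ and $\mathcal A(x_0)=\bot$;
- $u\notin F$ and $\mathcal A(x_0)=\top$;
- the tuple is in $R$ and the states of $\mathcal A$ are $\top,\bot,\dots,\bot$.

*Degree* $\mathrm{fin}$. Fix a DFA $\mathcal B$ for the paddings of $E$, say with $e$ states. Every edge $(u,v)$ with $u\in V_0$ satisfies $|v|\le|u|+e$, because otherwise pumping $v$ beyond the end of $u$ would give infinitely many successors. If $\mathfrak G$ is length-preserving, we use $e=0$ instead.

Fix a DFA $\mathcal C$ over $\Sigma_\Box$ whose state reveals whether $\Box$ has occurred and which of the four languages in (B1)–(B4) below contain the input. The profile of $x\in\Sigma_\Box^i$ is $(\mathcal C(x),\mathcal A(x),S(x))$, where
$$S(x)=\{(\mathcal B(x,y),\mathcal A(y))\mid y\in\Sigma_\Box^i\}.$$
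We say that $S(x)$ *shows* $q$ if it contains a pair $(b,q)$ with $b$ final. For $x\in u\Box^+$, the set $S(x)$ thus shows $\top$ (respectively $\bot$) exactly if $u$ has an accepted (respectively rejected) successor shorter than $x$. The profile is bad in the following cases:

- (B1) $x\in I\Box^+$ and $\mathcal A(x)=\bot$;
- (B2) $x\in(\Sigma^*\setminus F)\Box^+$ and $\mathcal A(x)=\top$;
- (B3) $x\in V_1\Box^+$, $\mathcal A(x)=\top$, and $S(x)$ shows $\bot$;
- (B4) $x\in V_0\Box^{e+1}\Box^*$, $\mathcal A(x)=\top$, and $S(x)$ does not show $\top$.

For either kind of degree, badness depends only on the profile. The *type* $\tau_i$ of level $i$ consists of $Q_i$ and the set of profiles of all words of length $i$.

**Lemma 1.** *There is a constant $c$, depending only on $\mathfrak G$ and $d$, such that the following statements hold.*

1. *The type $\tau_{i+1}$ is determined by $\tau_i$ and the map $\delta_i\colon Q_i\times\Sigma_\Box\to Q_{i+1}$.*
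2. *$L(\mathcal A)$ is a winning set if and only if no $\tau_i$ contains a bad profile.*
3. *For $w\ge1$, there are at most $N(w)=2^{\kappa_d(cw)}$ types with $n_i\le w$.*
4. *If $\mathfrak G$ is length-preserving, then $\tau_\ell$ and $\delta_\ell$ determine whether $L(\mathcal A)\cap\Sigma^\ell$ is winning in $\mathfrak G_\ell$.*

*Proof:* The profile of $xa$ is determined by the profile of $x$, the letter $a$, and $\delta_{|x|}$. For the component $S$, one advances each pair $(b,q)\in S(x)$ by $(a,a')$ in $\mathcal B$ and by $a'$ in $\mathcal A$, for all $a'\in\Sigma_\Box$. This proves Statement 1.

Every bad profile exhibits a violation of Definition 1. For (B4), this holds because all successors of the vertex are shorter than $x$. Conversely, every violation yields a bad profile once the words involved are padded sufficiently. This proves Statement 2.

If $n_i\le w$, the number of possible profiles is at most $|\mathcal B|(w+2)^{d+1}$ for integer $d$, and at most $|\mathcal C|(w+2)2^{|\mathcal B|(w+2)}$ for $d=\mathrm{fin}$. A type is one of $w+1$ state sets together with a set of profiles, which gives Statement 3.

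Finally, $L(\mathcal A)\cap\Sigma^\ell$ is winning in $\mathfrak G_\ell$ exactly if no $\Box$-free word of length $\ell$ acquires a bad profile when one $\Box$ is appended to each component. The profiles of the $\Box$-free words can be recognized within $\tau_\ell$, so Statement 4 follows. ∎

### B. Winning Sets of the Infinite Game

**Theorem 1.** *Let $\mathfrak G$ be an automatic game of degree $d$ without a regular winning set. There is a constant $c$ such that, for every winning set $W$ and every $w\ge1$, at most $2^{\kappa_d(cw)}$ levels $i$ satisfy $\mathrm{wd}_W(i)\le w$. In particular, for large $\ell$, all but at most $\sqrt\ell$ of the levels $i\le\ell$ have width $\Omega(\lambda_d(\log\ell))$.*

*Proof:* Suppose that more than $N(w)$ levels have width at most $w$. Then the canonical automaton of $W$ has $\tau_i=\tau_j$ for some $i<j$. Since $Q_i=Q_j$, the sequence
$$\delta_0\cdots\delta_{i-1}(\delta_i\cdots\delta_{j-1})^\omega\tag{1}$$
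defines a layered automaton with the same initial state. By Lemma 1(1), its types are among $\tau_0,\dots,\tau_{j-1}$. By Lemma 1(2), it accepts a winning set. This set is regular, which is a contradiction.

For the last claim, take $w=\lfloor\lambda_d(\frac12\log\ell)/c\rfloor$, so that $N(w)\le\sqrt\ell$. ∎

Hence the learner halts on every automatic game of degree $d$ that has a winning set of width $o(\lambda_d(\log\ell))$.

### C. Winning Sets of the Finite Instances

For a length-preserving game with a winning set, let $s(\ell)$ be the number of states of a smallest DFA accepting a winning set of $\mathfrak G_\ell$. This is the size of the learner's output on $\mathfrak G_\ell$. The solutions of different instances may be entirely unrelated.

**Theorem 2.** *Let $\mathfrak G$ be a length-preserving automatic game of degree $d$ that has a winning set. If it has a regular winning set, then $s(\ell)=O(\ell)$. Otherwise, there is a $\gamma>0$ such that $s(\ell)\ge\gamma\,\ell\,\lambda_d(\log\log\ell)$ for infinitely many $\ell$.*

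*Proof:* For the first claim, intersect a regular winning set with $\Sigma^\ell$.

Now assume that no regular winning set exists. Let $t$ be a large integer and $M=t!$. Call $\ell$ *pumpable* if the canonical automaton of some winning set of $\mathfrak G_\ell$ has $\tau_i=\tau_j$ with $i<j\le\ell$ and $j-i\le t$.

Suppose that $\ell$ is pumpable, and put $\ell_k=\ell+k(j-i)$ for $k\ge0$. Inserting $k$ further copies of $\delta_i\cdots\delta_{j-1}$ gives a layered automaton whose type and map at level $\ell_k$ are $\tau_\ell$ and $\delta_\ell$. By Lemma 1(4), the words of length $\ell_k$ that it accepts form a winning set $W_k$ of $\mathfrak G_{\ell_k}$.

The union $\bigcup_kW_k$ is regular. Indeed, take disjoint copies of $Q_0,\dots,Q_\ell$ with the transitions $\delta_0,\dots,\delta_{\ell-1}$, and add an $\varepsilon$-transition from each state of $Q_j$ to the same state of $Q_i$. The final states are the $q\in Q_\ell$ with $\delta_\ell(q,\Box)=\top$. Moreover, $j-i$ divides $M$, so the lengths $\ell_k$ include $\ell,\ell+M,\ell+2M,\dots$.

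If every $\ell\in[M,2M)$ were pumpable, we could unite these $M$ regular sets with winning sets of the finite games $\mathfrak G_0,\dots,\mathfrak G_{M-1}$. The result would be a regular winning set of $\mathfrak G$. Hence some $\ell\in[M,2M)$ is not pumpable.

Consider any winning set of this instance, and let $w=\lfloor\lambda_d(\log(t/2))/c\rfloor$, so that $N(w)\le t/2$. The levels $0,\dots,\ell$ contain at least $\ell/(2t)$ disjoint intervals of $t$ levels. The types within each interval are distinct, so at least $t/2$ of its levels have width at least $w+1$. Therefore $s(\ell)\ge\ell(w+1)/4$.

Finally, $\ell<2\cdot t!\le2^{t^2}$ gives $\log(t/2)\ge\frac14\log\log\ell$, and thus $w+1=\Omega(\lambda_d(\log\log\ell))$. Letting $t$ grow produces infinitely many such $\ell$. ∎

Every length-preserving game has degree $\mathrm{fin}$, so the bound $\ell\log\log\log\ell$ needs no assumption on branching.

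## IV. A Generic Referee

We now build a game that checks counting conditions on words. Player 1 has to refute all words of a given length, one after another. A winning set can single out one word that he cannot refute, and this choice costs only constant width.

### A. Rules

Let $\Gamma$ be an ordered alphabet. A property of a word $\alpha\in\Gamma^+$ and finitely many sets of its positions is *regular* if its encodings, with one extra bit per set in each letter, form a regular language. Equivalently, it is definable in monadic second-order logic [13].

**Definition 3.** A *rule* consists of a relation ${\sim}\in\{=,\ne\}$ and regular properties $\varphi(\alpha,P,X,Y)$ and $\psi(\alpha,P,X',Y')$. Here $P$ is a fixed-length tuple of sets of positions, and $X,Y,X',Y'$ are sets of positions.

- A *challenge* in $\alpha$ is a triple $(P,X,Y)$ satisfying $\varphi$.
- A *response* to it is a pair $(X',Y')$ satisfying $\psi$ with the same $P$.
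- The word $\alpha$ *obeys* the rule if every challenge with $|X|=|Y|$ has a response with $|X'|\sim|Y'|$.

A rule has integer degree $d$ if every challenge in every word has at most $d$ responses. All rules have degree $\mathrm{fin}$. The sets $X,Y,X',Y'$ occurring in challenges and responses are the *counted sets* of $\alpha$.

### B. The Arena

Fix a finite set of rules of degree $d$ and an integer $\ell_0\ge1$. Let $K\subseteq\Gamma^+$ be the set of words obeying all the rules. The *referee game* has four kinds of vertices, where $\alpha\in\Gamma^+$ and $r$ is a rule:

- $\mathit{start}(\alpha)$;
- $\mathit{count}_r(\alpha,P,X,Y,X_0,Y_0)$, where $(P,X,Y)$ is a challenge for $r$, $X_0\subseteq X$, and $Y_0\subseteq Y$;
- $\mathit{test}_r(\alpha,X_0,Y_0)$, where $X_0\subseteq X'$ and $Y_0\subseteq Y'$ for a response $(X',Y')$ to some challenge for $r$;
- $\mathit{stop}(\alpha)$.

A vertex is encoded as a word of length $|\alpha|$. Each letter contains the kind of the vertex (including $r$), a letter of $\alpha$, and one bit per set. Player 1 owns the *start* vertices and Player 0 all others. Only the *stop* vertices are unsafe. The initial vertices are $\mathit{start}(a^\ell)$ for $\ell\ge\ell_0$, where $a$ is the least letter.

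Let $\mathit{next}(\alpha)$ be $\mathit{start}(\alpha')$ if $\alpha$ has a lexicographic successor $\alpha'$ of the same length, and $\mathit{stop}(\alpha)$ otherwise. The edges are as follows.

*Start vertices.* Player 1 either loops or moves to any *count* vertex over $\alpha$ with $X_0=Y_0=\emptyset$.

*Count vertices.* If $X_0\ne X$ and $Y_0\ne Y$, the only move adds the least missing element to each of $X_0$ and $Y_0$. If exactly one of $X_0=X$ and $Y_0=Y$ holds, the vertex loops. If both hold, Player 0 picks a response $(X',Y')$ to the challenge and moves to $\mathit{test}_r(\alpha,X',Y')$. If there is no response, she moves to $\mathit{next}(\alpha)$ instead.

*Test vertices.* If $X_0$ and $Y_0$ are nonempty, the only move deletes the least element of each. Otherwise, the vertex loops if $|X_0|\sim|Y_0|$ and leads to $\mathit{next}(\alpha)$ if not.

*Stop vertices* loop.

The only comparison of cardinalities takes place when one of the sets is empty, so all these conditions are regular. The game is therefore automatic and length-preserving, and it has degree $d$.

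### C. Correctness of the Referee

**Lemma 2.** *The referee game has the following properties.*

1. *If it has a regular winning set, then $K$ has a regular subset containing a word of every length $\ell\ge\ell_0$.*
2. *Let $J\subseteq K$ consist of prefixes of one finite or infinite word $z$. Suppose that every counted set of every word of $J$ has at most $\mu(i)$ elements in $[1,i]$. Then there is a set $W_J$ of width $O(\mu(i)+1)$ that is the union of one winning set of $\mathfrak G_{|\beta|}$ for each $\beta\in J$. The implied constant depends only on the rules.*

*Proof:* For Statement 1, let $W$ be a winning set. We claim that $\mathit{start}(\alpha)\in W$ and $\alpha\notin K$ imply $\mathit{next}(\alpha)\in W$. Choose a challenge with $|X|=|Y|$ that has no response with $|X'|\sim|Y'|$. Its first *count* vertex is in $W$ by universal closedness. The forced moves stay in $W$ and complete $X$ and $Y$ simultaneously. Some successor of the resulting vertex is in $W$, and it is either $\mathit{next}(\alpha)$ or a *test* vertex whose comparison fails. In the latter case, the forced moves preserve $|X_0|-|Y_0|$ and lead to $\mathit{next}(\alpha)$. This proves the claim.

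For each $\ell\ge\ell_0$, there is a lexicographically largest $\alpha\in\Gamma^\ell$ with $\mathit{start}(\alpha)\in W$. Since $W$ contains no *stop* vertex, the claim shows that $\alpha\in K$. If $W$ is regular, these largest words form a regular set by closure under first-order definitions.

For Statement 2, call a vertex *balanced* if it is a *start* vertex, a *count* vertex with $|X_0|=|Y_0|$, or a *test* vertex with $|X_0|\sim|Y_0|$. For each $\beta\in J$, put into $W_J$

- all safe vertices over words $\alpha\in\Gamma^{|\beta|}$ that are lexicographically smaller than $\beta$, and
- all balanced vertices over $\beta$.

These vertices are safe and include $\mathit{start}(a^{|\beta|})$. Every successor of a safe vertex over $\alpha<\beta$ is a safe vertex over $\alpha$ or a vertex $\mathit{start}(\alpha')$ with $\alpha'\le\beta$. Over $\beta$, the moves of Player 1, the additions, the deletions, and the loops all preserve balance. At a balanced *count* vertex with both sets complete, we have $|X|=|Y|$. Since $\beta\in K$, Player 0 can then move to a balanced *test* vertex. A balanced *test* vertex never leads to $\mathit{next}(\beta)$. Hence $W_J\cap\Sigma^{|\beta|}$ is winning in $\mathfrak G_{|\beta|}$.

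It remains to bound the width at levels $1\le i\le|z|$, since it is at most 1 elsewhere. For $x\in\Sigma^i$, record

- (a) the state of a fixed DFA for $F$ after reading $x$, and the kind written in the first letter of $x$;
- (b) whether the $\Gamma$-component of $x$ is smaller than, equal to, or larger than the prefix of $z$ of length $i$;
- (c) the number of $X_0$-marks minus the number of $Y_0$-marks in $x$ if this lies in $[-\mu(i),\mu(i)]$, and a symbol $*$ otherwise.

There are $O(\mu(i)+1)$ records. Let $x$ and $x'$ have the same record, and let $xy\in W_J$ be contributed by $\beta$. By (a), $x'y$ is a safe vertex of the same kind. By (b), its underlying word compares to $\beta$ as that of $xy$ does. If both words are smaller than $\beta$, then $x'y\in W_J$. If both equal $\beta$, then any marked sets $X_0,Y_0$ are subsets of counted sets of $\beta$, so entry (c) is not $*$. The two vertices thus have the same value of $|X_0|-|Y_0|$, and again $x'y\in W_J$. By symmetry, $x$ and $x'$ have the same residual. ∎

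## V. Games That Meet the Lower Bounds

We now give rules of degree $d$ that describe counters with $\kappa_d(w)$ digits but count only sets of size at most $w+1$. We use two special forms of rules, both of degree 1.

- A *regular condition* on $\alpha$ is a rule without responses whose only challenge, with all sets empty, exists when the condition fails.
- A *comparison* demands $|X'|\sim|Y'|$ whenever one or two positions satisfy a regular guard, where $X'$ and $Y'$ are uniquely and regularly defined from these positions. The positions form $P$, we take $X=Y=\emptyset$, and $(X',Y')$ is the only response.

A demand of the form "position $i$ has a given regular property if and only if $|X'|=|Y'|$" amounts to two comparisons.

### A. Blocks

Let $\Delta$ be a data alphabet with a designated letter $0$. Positions carrying a letter of $\Delta$ are *cells*. For $w\ge1$ and $x\in\Delta^{\kappa_d(w)}$, we define the *block* $[w,x]$ of *order* $w$ and *content* $x$. It consists of the *header* $h^w$ and a *body* that ends in $\#$ and whose cells spell $x$. All auxiliary letters are distinct from those of $\Delta$.

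For integer $d$, we use separators $\#_1,\dots,\#_d$ and $\#_{d+1}=\#$. A $0$-group is a cell, and a $k$-group is a sequence of $w$ many $(k-1)$-groups followed by $\#_k$. The body is a $(d+1)$-group.

For $d=\mathrm{fin}$, the body lists the numbers $0,\dots,2^w-1$, each followed by a cell, and ends in $\#$. Each number is written with $w$ *address bits* $\underline0,\underline1$, least significant first.

**Example 2.** For $d=1$ and $d=\mathrm{fin}$, respectively, the block $[2,x_1x_2x_3x_4]$ is
$$hh\,x_1x_2\,\#_1\,x_3x_4\,\#_1\,\#\qquad\text{and}\qquad hh\,\underline{00}\,x_1\,\underline{10}\,x_2\,\underline{01}\,x_3\,\underline{11}\,x_4\,\#.$$

The length $b_w$ of a block depends only on its order, and $b_w=O(w\,\kappa_d(w))$.

Let $f\colon\Delta^*\to\Delta^*$ be a length-preserving function with an automatic graph, and let $U\subseteq\Delta^*$ be regular. An *$(f,U)$-chain* is an infinite concatenation of blocks in which $[w,x]$ is followed by $[w,f(x)]$ if $x\notin U$, and by $[w+1,0\cdots0]$ if $x\in U$.

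### B. Rules for Chains

**Lemma 3.** *There is a finite set of rules of degree $d$ that is obeyed by exactly the nonempty prefixes of $(f,U)$-chains. In a prefix of a chain, every nonempty counted set lies within one block and has at most $w+1$ elements, where $w$ is the order of that block.*

*Proof:* Cut $\alpha$ into nonempty *segments* after each $\#$. Only the last segment can be unfinished, that is, lack its $\#$. We require, as a regular condition, that each segment consists of a nonempty run of $h$ followed by zero or more other letters. Let $H(i)$ be the set of $h$-positions in the segment of position $i$. We first force every segment to be a prefix of a block and then link consecutive segments.

*Format for integer $d$.* Give cells rank $0$ and the letter $\#_k$ rank $k$. For $1\le k\le d+1$, let $D_k(i)$ be the set of positions $j<i$ of rank $k-1$ such that no position strictly between $j$ and $i$ has rank at least $k$. This set lies in the segment of $i$. For every $k$ and every position $i$ not carrying $h$, we demand
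$$\alpha_i=\#_k\iff|D_k(i)|=|H(i)|.\tag{2}$$

In a block of order $w$, the number $|D_k(i)|$ counts the $(k-1)$-groups completed since the last letter of rank at least $k$. It equals $w$ at the letters $\#_k$ and is smaller elsewhere, so blocks satisfy (2). Conversely, (2) determines the rank of each letter after the header from the preceding letters. By induction on the position, every segment satisfying (2) is a prefix of a block.

The *address* of a cell $i$ is $(|D_1(i)|,\dots,|D_{d+1}(i)|)$. It identifies the cell within its block.

*Format for $d=\mathrm{fin}$.* Let $D(i)$ be the set of positions in the maximal, possibly empty, run of address bits immediately before $i$. The *address* of a cell $i$ is the word on $D(i)$. We impose three regular conditions:

- every segment is a prefix of a word in $h^+(\{\underline0,\underline1\}^+\Delta)^+\#$;
- the first run of address bits in a segment contains only $\underline0$;
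- the letter after a cell, if there is one, is $\#$ exactly if the address of the cell contains no $\underline0$.

Next, a position $i$ carrying neither $h$ nor $\#$ has to be a cell if and only if $|D(i)|=|H(i)|$. This fixes the length of addresses.

For an address bit at position $i$, define its *updated value* to be the opposite bit if $D(i)$ carries no $\underline0$, and the same bit otherwise. This is the effect of binary increment. Whenever $i$ and $j$ lie in one run of address bits and the next run of the same segment, and $\alpha_j$ is not the updated value of $i$, we demand $|D(i)|\ne|D(j)|$. Thus each address is the increment of the preceding one, as far as it is present. Altogether, these rules hold exactly if every segment is a prefix of a block.

*Orders.* Consider a segment other than the first. The preceding segment is finished. Let $x$ be its content, and let $T$ be the set of its header positions, together with its $\#$ if $x\in U$. If a position $i$ is preceded in its own segment only by letters $h$ (possibly none), we demand that $\alpha_i\ne h$ exactly if the number of these letters is $|T|$. This enforces the correct order.

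*Contents.* If $x\in U$, a regular condition requires all cells of the new segment to carry $0$. For $x\notin U$, we use the only rule whose degree can exceed 1. Its tuple $P$ selects a cell $i$ of the preceding segment and a cell $j$ of the new one such that $\alpha_j$ differs from the letter of $f(x)$ at the index of $i$. This is a regular property because $f$ is automatic. The rule has to express that $i$ and $j$ have different addresses.

- For integer $d$, let $X=D_{d+1}(i)$ and $Y=D_{d+1}(j)$. The responses are the pairs $(D_k(i),D_k(j))$ for $1\le k\le d$, and $\sim$ is $\ne$. The rule says that if the last components of the addresses agree, then one of the other $d$ components differs.
- For $d=\mathrm{fin}$, let $X=Y=\emptyset$. The responses are the pairs $(D(i'),D(j'))$ with $i'\in D(i)$, $j'\in D(j)$, and $\alpha_{i'}\ne\alpha_{j'}$, and $\sim$ is $=$. The rule says that the addresses have different bits at some common offset.

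Both blocks have the same order, so every cell $j$ has exactly one cell of the same address in the preceding block, namely the one with the same index. The rule therefore holds exactly if all cells present in the new segment agree with $f(x)$.

Finally, every nonempty counted set is an initial part of a header, a set $D_k(i)$ or $D(i)$, or a set $T$. Each of these has the claimed location and size. ∎

**Observation 1.** *In a regular set of prefixes of chains, the orders of the finished blocks are bounded.*

Indeed, a header that is longer than the number of states can be pumped. This changes the header but not the body. Since the number of cells in a finished block determines its order, the resulting segment is not a block.

### C. Optimality of the Bounds

**Theorem 3.** *For every $d\in\{1,2,\dots\}\cup\{\mathrm{fin}\}$, there are length-preserving automatic games $\mathfrak G$ and $\mathfrak G'$ of degree $d$, neither of which has a regular winning set, such that*

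1. *$\mathfrak G$ has a winning set of width $O(\lambda_d(\log\ell))$, and*
2. *every instance $\mathfrak G'_\ell$ has a winning set, and $s(\ell)=O(\ell\,\lambda_d(\log\log\ell))$.*

*Proof:* For Statement 1, let $\Delta=\{0,1\}$, let $f$ increment $x$ modulo $2^{|x|}$, and let $U=1^+$. Add to the rules of Lemma 3 the regular condition that the first segment is a prefix of $[1,0\cdots0]$. Then $K$ is the set of nonempty prefixes of
$$z=Z_1Z_2Z_3\cdots,$$
where $Z_w$ lists all $2^{\kappa_d(w)}$ blocks of order $w$ by increasing content. Let $\mathfrak G$ be the referee game with $\ell_0=1$.

The only subset of $K$ with a word of every positive length is $K$ itself, which is not regular by Observation 1. By Lemma 2(1), $\mathfrak G$ has no regular winning set.

Now apply Lemma 2(2) with $J=K$. The set $W_J$ is winning in $\mathfrak G$. If position $i$ of $z$ lies in $Z_w$, then every counted set meeting $[1,i]$ lies in a block of order at most $w$, so we may take $\mu(i)=w+1$. For $w\ge2$, we have $i>|Z_{w-1}|\ge2^{\kappa_d(w-1)}$. Hence $w\le\lambda_d(\log i)+1$, which gives the claimed width.

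For Statement 2, let $\Delta=\{0,1\}^2$ and read a content $x$ as a pair $(m,n)$ of binary numbers. Let $U=\emptyset$ and
$$f(m,n)=\begin{cases}(m,0)&\text{if }n=m,\\ \big(m,\,(n+1)\bmod 2^{|x|}\big)&\text{otherwise.}\end{cases}$$
Add two regular conditions to the rules of Lemma 3:

- the first segment is finished, and its content has second component $0$;
- the word does not end with the $\#$ of a block whose two components are equal.

For $w\ge1$ and $1\le p\le2^{\kappa_d(w)}$, put
$$Z_{w,p}=[w,(p-1,0)]\,[w,(p-1,1)]\cdots[w,(p-1,p-1)].$$
Then $K$ consists of those prefixes of the words $Z_{w,p}^\omega$ whose length is at least $b_w$ and is not divisible by $p\,b_w$.

Given $\ell$, let $p$ be the least positive integer that does not divide $\ell$. Then $\operatorname{lcm}(1,\dots,p-1)$ divides $\ell$. Since $\operatorname{lcm}(1,\dots,n)\ge2^n$ for $n\ge7$ [14], we have $p=O(\log\ell)$. Let $w\ge1$ be least with $p\le2^{\kappa_d(w)}$. Then $\kappa_d(w)=O(\log\log\ell)$ and $w=O(\lambda_d(\log\log\ell))$. In particular, there is an $\ell_0$ such that $b_w\le\ell$ for all $\ell\ge\ell_0$. Let $\mathfrak G'$ be the referee game for this $\ell_0$.

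For $\ell<\ell_0$, the empty set is winning in $\mathfrak G'_\ell$. For $\ell\ge\ell_0$, the prefix $\beta$ of $Z_{w,p}^\omega$ of length $\ell$ belongs to $K$. Lemma 2(2), with $J=\{\beta\}$ and $\mu(i)=w+1$, gives a winning set of $\mathfrak G'_\ell$ of width $O(w)$. Its minimal DFA has $O(\ell w)$ states.

Finally, by Observation 1, a regular subset of $K$ involves only finitely many pairs $(w,p)$. It thus contains no word whose length is a common multiple of the corresponding numbers $p\,b_w$. By Lemma 2(1), $\mathfrak G'$ has no regular winning set. ∎

The learner runs forever on both games, whichever teacher it uses. Moreover, odd lengths give $p=2$ and hence $s(\ell)=O(\ell)$ in $\mathfrak G'$. Thus "infinitely many" in Theorem 2 cannot be strengthened to "all sufficiently large".

## VI. Infinite Branching

It remains to treat automatic games in which Player 0 may have infinitely many moves. Bounded width still suffices here, but no unbounded growth rate does.

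**Theorem 4.**

1. *If an automatic game has a winning set whose width is bounded on an infinite set of levels, then it has a regular winning set.*
2. *There is an automatic game without a regular winning set that has, for every nondecreasing unbounded $g\colon\mathbb N\to\mathbb N$, a winning set $W$ with $\mathrm{wd}_W(i)\le g(i)$ for all large $i$.*

*Proof:* For Statement 1, use the profiles defined for degree $\mathrm{fin}$, with $e=0$. They evolve as before, and (B1)–(B3) still capture all requirements except existential closedness. Call a profile *pending* if it satisfies (B4). Existential closedness holds exactly if, for every $u\in V_0$, the profile of $u\Box^k$ is not pending for some $k\ge1$. It is then not pending for any larger $k$.

In the canonical automaton of the given winning set, some type occurs at infinitely many levels. Let $i$ be one of them. Choose another one, $j>i$, so large that $x\Box^{j-i}$ is not pending for any of the finitely many $x\in V_0\Box^+$ of length $i$.

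The automaton (1) has no new types, so it avoids (B1)–(B3). Given $u\in V_0$, pad it to a length of the form $i+k(j-i)>|u|$. Its profile in this automaton belongs to $\tau_i$, and so it equals the original profile of some $x\in V_0\Box^+$ of length $i$. After $j-i$ further padding symbols, it is not pending. Hence (1) accepts a regular winning set.

For Statement 2, Player 0 owns the vertices $px$ with $x\in\{0,a\}^*$. For each $y\in\{0,a\}^*\{0,b\}^*$, there are also a vertex $qy$ of Player 1 and a vertex $ry$ of Player 0. The initial vertex is $p$, and the moves are as follows.

- From $px$, Player 0 moves to $qxx'$ for any $x'\in\{0,b\}^*$.
- From $qy$, Player 1 moves to $ry$ or to $py'$, where $y'$ results from simultaneously replacing each $a$ by $0$ and each $b$ by $a$.
- From $ry$, the only move replaces the first $a$ and the first $b$ by $0$ if both letters occur. Otherwise, the vertex loops.

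The unsafe vertices are the $ry$ in which $b$ does not occur. This game is automatic.

Every vertex $ry$ in a winning set has fewer letters $a$ than $b$. Consequently, every winning set contains vertices $px$, and hence vertices $ry$, with arbitrarily many letters $a$. In a regular winning set, we could pump a factor of such a vertex $ry$ that contains an $a$ but no $b$. This is impossible, so no winning set is regular.

Given $g$, choose $m_1<m_2<\cdots$ with $m_{k+1}\ge m_k+k$ and $g(m_k)\ge3(k+1)^2+3$. Put $x_0=\varepsilon$ and $x_k=0^{m_k}a^k$. In round $k\ge1$, Player 0 extends $x_{k-1}$ by zeros to length $m_k$ and then appends $b^k$. The vertices reachable under this strategy form a winning set $W$.

Round $k$ contributes $k+2$ vertices: $px_{k-1}$, one vertex beginning with $q$, and $k$ vertices beginning with $r$. Let $k\ge2$ and $m_{k-1}<i\le m_k$. The first $k$ rounds contribute at most $3k^2$ vertices. All vertices of later rounds begin with $p$, $q$, or $r$ followed by $m_k$ zeros, so they have at most three prefixes of length $i$. Therefore
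$$\mathrm{wd}_W(i)\le3k^2+3\le g(m_{k-1})\le g(i).\qquad∎$$

## VII. Conclusion

We determined the growth rates of width that guarantee termination of the learner of Neider and Topcu. On automatic arenas, the threshold is $\log\log\ell$ if the system has finitely many moves per vertex, and $(\log\ell)^{1/(d+1)}$ if it has at most $d$. For the instances of length-preserving games, we obtained correspondingly sharp gaps in the size of the learned automata. All these statements refer to a fixed encoding of the game, and they concern termination and output size rather than running time.
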